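# Smoothed Regret of Q-Learning with Functional Noise in Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Lipschitz bandits and Lipschitz reinforcement learning when a worst-case reward function receives a small random perturbation. With state dimension $p$ and action dimension $d$, the worst-case regret over $K$ episodes has exponent $(p+d+1)/(p+d+2)$. We show that a perturbation of any fixed size $\rho>0$ can remove the action dimension from this exponent. The regret becomes $\rho^{-d/(p+2)}K^{(p+1)/(p+2)}$ whenever this improves on the worst case. No perturbation of that size and no algorithm can do better, up to a factor $(\ln K)^{1/(p+2)}$. The proof rests on an isolation lemma for optimal action-value functions that holds for arbitrary dynamics. It also shows that almost every Lipschitz reward function, in the sense of prevalence, has zooming dimension at most $p$. In particular, almost every Lipschitz bandit on a doubling space has regret $\tilde O(\sqrt K)$. Finally, Gaussian Matérn noise removes the action dimension if and only if its smoothness is at most one.

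## 1 Introduction

Reinforcement learning (RL) with continuous states and actions needs a regularity assumption, and Lipschitz continuity is among the weakest in use. Its price is a curse of dimensionality. For a $p$-dimensional state space and a $d$-dimensional action space, the minimax regret over $K$ episodes is $\tilde\Theta(K^{(p+d+1)/(p+d+2)})$ [Sli14, SBY19]. Even with one state, the exponent approaches one as $d$ grows [KSU19, BMSS11].

Adaptive algorithms replace $p+d$ by the *zooming dimension*, which measures the set of nearly optimal state-action pairs [KSU19, CK20, SBY23]. This quantity is small in many examples. However, it is a property of the unknown optimal value function, and these guarantees do not say how often it is small. Are hard instances exceptional, or do they survive a small random change of the rewards?

We answer this question in the framework of smoothed analysis [ST04]. An adversary chooses a Lipschitz problem. A random function, with range and Lipschitz constant at most $\rho$, is then added to its rewards. The learner competes with the exact optimal policy of the perturbed problem. We show that the best regret attainable in this model is

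$$
\Psi(K,\rho)=\min\Big\{K^{\frac{p+d+1}{p+d+2}},\ \rho^{-\frac{d}{p+2}}K^{\frac{p+1}{p+2}}\Big\},
$$

up to a factor $(\ln K)^{1/(p+2)}$. Thus the continuum of actions costs as much as $\rho^{-d}$ discrete actions cost in the worst case, with no discretization error. For bandits, the second term is $\sqrt{K/\rho^d}$. We then show that the exponent $(p+1)/(p+2)$ is attained for almost every Lipschitz reward, and we determine which Matérn perturbations attain it.

The main difficulty is that the perturbation enters the action-value function twice, once in the immediate reward and once in all future rewards. Adversarial dynamics can make these contributions cancel. We handle this with two observations. The law of the noise changes little when it is raised in one region of the action space. By convexity, the optimal value can depend strongly on only a few such regions.

**Related Works.** The closest results concern rewards drawn entirely from a random process. Munos [Mun11] asked for the near-optimality dimension of Brownian motion. Grill, Valko and Munos [GVM18] showed that it is zero, in a suitable expected sense. Regret $\tilde O(\sqrt K)$ is known for Brownian motion [WTS22] and for sufficiently smooth Gaussian processes [Sca18, Iwa25, TI26]. These models have no adversarial component and no dynamics. Here the adversarial part of the reward can be much larger than the random part, and the action space need not be Euclidean.

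Other forms of smoothing perturb the contexts [KMR+18] or weaken the benchmark to policies that randomize over nearby actions [KLSZ20]. We allow arbitrary initial states and keep the optimal policy as the benchmark.

Our tools have several sources. Separating near-optimal solutions by random weights is the principle of isolation lemmas [MVV87, BV06]. Our noise uses randomly shifted distances, as in the graph decompositions of [LS93, MPX13]. Comparing a noise law with its shift is standard in differential privacy, and Hall, Rinaldo and Wasserman [HRW13] do so for Gaussian functional noise. The learner is a variant of adaptive Q-learning [SBY19, CK20], with the step sizes and error recursion of [JABJ18]. The lower bounds use the change of measure of [ACFS02]. The new ingredient is the multiscale isolation bound for optimal value functions (Lemma 4).

## 2 Preliminaries

### 2.1 Lipschitz Markov Decision Processes

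The state space $\mathcal S$ and action space $\mathcal A$ are compact metric spaces of diameter at most one. We write $D$ for both metrics and for the maximum metric on $\mathcal S\times\mathcal A$. A set is *$r$-separated* if its pairwise distances exceed $r$.

We assume that both spaces are doubling, in the following form. For $0<r\le R$, an $r$-separated subset of a closed ball of radius $R$ has at most $\kappa(R/r)^p$ points in $\mathcal S$, and at most $\kappa(R/r)^d$ points in $\mathcal A$.

A *Hölder cube* is $[0,1]^n$ with the metric $\|x-y\|_\infty^\tau$, where $0<\tau\le1$. It satisfies the assumption with exponent $n/\tau$, which we call its dimension. Hence our results cover Hölder rewards.

An MDP has horizon $H$, $1$-Lipschitz mean rewards $g_h:\mathcal S\times\mathcal A\to[0,1]$, and transition kernels $P_h$ with
$$W_1(P_h(\cdot|x),P_h(\cdot|x'))\le\ell D(x,x').$$
Here $W_1$ is the Wasserstein distance. The instance also specifies an arbitrary initial state for each episode. Rewards are observed with independent $\mathcal N(0,1)$ errors. Our upper bounds only need these errors to be $1$-sub-Gaussian. Bandits are the case of $H=1$ and one state, with $p=0$.

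Let $Q_h^*$ and $V_h^*$ be the optimal value functions, and define
$$
\mathrm{gap}_h(s,a)=V_h^*(s)-Q_h^*(s,a),\qquad
\mathrm{Reg}_K=\sum_{k=1}^K\sum_{h=1}^H\mathrm{gap}_h(s_h^k,a_h^k).
$$
By telescoping the Bellman equation, $\mathbb E\,\mathrm{Reg}_K$ is the usual expected regret. Unless stated otherwise, positive constants $c,C$ depend only on $H$, $\ell$ and the two spaces.

Put $r_j=2^{-j}$. Fix nested maximal $r_j$-separated sets $S_j\subseteq\mathcal S$ and $A_j\subseteq\mathcal A$ for $j\ge0$. Every point is within $r_j$ of the corresponding net, and $S_0,A_0$ are singletons.

**Definition 1.** For $G\ge1$, let
$$m_j(G)=\#\{(h,s,a)\in[H]\times S_j\times A_j:\ \mathrm{gap}_h(s,a)\le Gr_j\}.$$
The *zooming dimension* is $\sup_G\limsup_{j\to\infty}j^{-1}\log_2(1+m_j(G))$.

Every state has an optimal action, so on Hölder cubes this dimension lies between $p$ and $p+d$.

### 2.2 Smoothed Regret and Prevalence

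A *$\rho$-perturbation*, for $0<\rho\le1$, is a function $Z(h,s,a)$ with values in $[0,\rho]$ that is $\rho$-Lipschitz in $(s,a)$. The MDP $M+Z$ has the transitions of $M$ and mean rewards $g_h+Z(h,\cdot)$. From now on, values, gaps and regret refer to $M+Z$. Its value functions lie in $[0,2H]$. By backward induction, they are $L$-Lipschitz with $L=2\sum_{i=0}^{H-1}\ell^i$.

**Definition 2.** The *optimal smoothed regret* is
$$
\mathcal R(K,\rho)=\inf_\mu\ \inf_{\text{learner}}\ \sup_M\ \mathbb E_{Z\sim\mu}\,\mathbb E\,\mathrm{Reg}_K,
$$
where $\mu$ ranges over laws of $\rho$-perturbations. The function $Z$ is drawn once, before the first episode. The adversary knows $\mu$ but not $Z$.

A Borel subset $E$ of a Banach space is *prevalent* if there is a compactly supported random element $Z$ such that $\mathbb P(g+Z\in E)=1$ for every $g$ [HSY92]. In finite dimension, this is equivalent to $E$ having full Lebesgue measure.

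## 3 Smoothed Q-Learning

### 3.1 Our Noise and Algorithm

**The noise.** Let $B$ be the least positive integer such that
$$2^{B-1}\ge\kappa(72H^2B^2)^d.\tag{1}$$
For $j\ge1$ and $v\in A_j$, draw independent capped geometric variables:
$$\mathbb P(\xi_{j,v}=n)=2^{-n-1}\quad(0\le n<B),\qquad\mathbb P(\xi_{j,v}=B)=2^{-B}.$$
Call positive weights $(w_j)_{j\ge1}$ *admissible* if $\sum_jw_j\le1$ and $w_{j+1}\le\sqrt2\,w_j$. Define
$$
Y_j(a)=\max_{v\in A_j}\Big\{r_j\Big(1+\frac{\xi_{j,v}}B\Big)-D(a,v)\Big\},\qquad
Z(a)=\rho\sum_{j\ge1}w_jY_j(a).\tag{2}
$$
Each $Y_j$ is $1$-Lipschitz with values in $[0,2r_j]$. Thus $Z$ is always a $\rho$-perturbation. It depends only on the action, and the same function is used at every step.

**The learner.** Let $K\ge2$ and $j_{\max}=\lceil\log_2K\rceil$. In each space, attach every point to a nearest net point of level $j_{\max}$. Attach every net point of level $j+1$ to a nearest one of level $j$, breaking all ties in a fixed order.

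The points with a common level-$j$ ancestor form a cell, whose center is that ancestor. Products of these cells give nested partitions of $\mathcal S\times\mathcal A$. A level-$j$ cell contains its center, lies within $2r_j$ of it, and has at most $\kappa^22^{p+d}$ children. Set
$$\iota=\lceil\ln(2HK^3)\rceil,\qquad\alpha_t=\frac{H+1}{H+t},\qquad b_t=\sqrt{8H^3\iota/t}.$$

> **Algorithm 1: Adaptive Q-Learning with Restarts**
>
> For each step $h$, maintain a partition into active cells, initially just the root. Each new cell $X$ starts with count $t(X)=0$ and estimate $q(X)=2H$.
>
> Let $\hat V_h(s)=\min\{2H,\max_Xq(X)\}$, where $X$ ranges over the active step-$h$ cells whose state part contains $s$. Let $\hat V_{H+1}=0$.
>
> In each episode, for $h=1,\dots,H$:
>
> 1. At state $s$, select such a cell $X$ with the largest $q(X)$. Let $j$ be its level.
> 2. Play the action of its center. Observe the reward $y$ and next state $s'$.
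> 3. Increase $t=t(X)$ by one and set
> $$q(X)\leftarrow(1-\alpha_t)q(X)+\alpha_t\big(y+\hat V_{h+1}(s')+b_t+4Lr_j\big).$$
> 4. If $t=\iota4^j$, replace $X$ by its children.

The learner does not know $Z$, its law, or $\rho$.

**Insight into the design.** A simple random tilt can cancel itself. Take $\mathcal S=\mathcal A=[0,1]^d$ and $H=2$, with $s_2=a_1$, $g_1=0$ and $g_2(s,a)=1-\frac12\|a+s-\mathbf 1\|_\infty$. Under any small linear perturbation $Z(a)$, the best second action is $\mathbf 1-a_1$. Since $Z(a_1)+Z(\mathbf 1-a_1)$ is constant, every first action remains optimal. The noise (2) instead has a separate variable for each region at each scale. Raising one variable helps the actions in its region and lowers no future reward.

### 3.2 Regret, Typical Rewards, and Gaussian Noise

**Regret analysis.** Our main result determines the optimal smoothed regret jointly in $K$ and $\rho$.

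**Theorem 3.** *For every $K\ge2$ and $\rho\in(0,1]$, there are admissible weights such that Algorithm 1, under the noise (2), satisfies for every MDP*
$$\mathbb E\,\mathrm{Reg}_K\le C\,\Psi(K,\rho)(\ln K)^{1/(p+2)}.$$
*If the spaces are Hölder cubes of dimensions $p\ge0$ and $d>0$, there is a constant $\rho_0>0$ such that, for all $K\ge2$ and $\rho\le\rho_0$,*
$$c\,\Psi(K,\rho)\le\mathcal R(K,\rho)\le C\,\Psi(K,\rho)(\ln K)^{1/(p+2)}.$$
*The lower bound holds even if $Z$ is revealed to the learner.*

The proof uses three lemmas. The first says that the near-optimal actions form a bounded number of clusters at every scale. Write
$$O_{h,s}(\Delta)=\{a:\mathrm{gap}_h(s,a)\le\Delta\},\qquad\Delta_j=\frac{\rho w_jr_j}{2B}.$$

**Lemma 4 (Isolation).** *Add the noise (2), with admissible weights, to any bounded continuous rewards. For every $h$, $s$ and $j\ge1$, the least number of balls of radius $2r_j$, centered in $A_j$, that cover $O_{h,s}(\Delta_j)$ has expectation at most $8H$.*

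The proof is in Appendix A. It uses no Lipschitz property of the rewards or transitions.

The second lemma is a zooming bound of the kind in [CK20, SBY23]. Restarting the cells allows a short, self-contained proof, given in Appendix B.

**Lemma 5.** *There is a constant $G\ge1$ such that, for every MDP, every fixed $\rho$-perturbation and every integer $J\ge0$, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Reg}_K\mid Z]\le C\Big(\iota+Kr_J+\iota\sum_{j=0}^J2^jm_j(G)\Big).$$

The third lemma turns a flat region of the perturbed reward into a lower bound. It is proved in Appendix C.

**Lemma 6.** *Let $0<\delta\le1/4$ and let $g_0:\mathcal A\to[0,1/2]$ be $\frac12$-Lipschitz. Suppose that $\mathcal S$ contains a $4\delta$-separated set of size $n$. Let $\Lambda_1,\dots,\Lambda_m$ be nonempty finite subsets of $\mathcal A$ at pairwise distance greater than $4\delta$, where $m\ge\max\{4,\delta^2\lceil K/n\rceil\}$.*

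*Let $Z$ be any random continuous addition to the rewards, and put $f(s,a)=g_0(a)+Z(1,s,a)$. Suppose that, with probability at least $\pi$,*
$$\max_{a\in\Lambda_i}f(s,a)\ge\max_{a\in\mathcal A}f(s,a)-\delta/2\quad\text{for all }s,i.\tag{3}$$
*Then every learner, even one that knows $Z$, has expected regret at least $\pi K\delta/8$ on $M+Z$ for some fixed MDP $M$.*

*Proof of Theorem 3.* Let $\varepsilon=\Psi(K,\rho)/K\le1$. By the definition of $\Psi$,
$$K\varepsilon^{p+2}\max\{\varepsilon,\rho\}^d=1.\tag{4}$$

*Upper bound.* For any $G\ge1$ and any integer $i\le j$, we have
$$\mathbb E\,m_j(G)\le C\,2^{jp}2^{(j-i)d}\qquad\text{if }i\le0\text{ or }\Delta_i\ge Gr_j.\tag{5}$$
For $i\le0$, this follows by counting all net points. Otherwise, apply Lemma 4 at level $i$ to each of the at most $H\kappa2^{jp}$ pairs $(h,s)\in[H]\times S_j$. Each covering ball contains at most $\kappa(2r_i/r_j)^d$ points of $A_j$, which gives (5).

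If $\varepsilon\iota^{1/(p+2)}>1$, the bound $\mathrm{Reg}_K\le2H^2K$ suffices. Otherwise, choose $J\ge0$ with $r_J\le\varepsilon\iota^{1/(p+2)}<2r_J$. Set
$$I=J-\lceil\log_2(1/\rho)\rceil,\qquad\theta=\frac1{2d+2},\qquad w_i=c_02^{-\theta|I-i|},$$
where $c_0^{-1}=\sum_{n\in\mathbb Z}2^{-\theta|n|}$. These weights are admissible, and $\rho r_I\ge r_J$.

Take $G$ from Lemma 5 and put $C_0=\log_2(2BG/c_0)$. For $0\le j\le J$, choose
$$i=I-\Big\lceil\frac{J-j+C_0}{1-\theta}\Big\rceil\le j.$$
If $i\ge1$, then
$$\Delta_i=\frac{c_0\rho r_I}{2B}2^{(1-\theta)(I-i)}\ge\frac{c_0r_J}{2B}2^{J-j+C_0}=Gr_j.$$
Thus (5) applies whether or not $i\ge1$. Since $j-i\le\log_2(1/\rho)+C+(J-j)/(2d+1)$, it gives
$$\mathbb E\,m_j(G)\le C\rho^{-d}2^{jp}2^{(J-j)/2}.$$
We also always have $m_j(G)\le C2^{j(p+d)}$. Summing both bounds and taking the smaller,
$$\sum_{j\le J}2^j\,\mathbb E\,m_j(G)\le Cr_J^{-(p+1)}\max\{r_J,\rho\}^{-d}\le C\iota^{-\frac{p+1}{p+2}}K\varepsilon,$$
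where the last step uses (4). Lemma 5 now gives $\mathbb E\,\mathrm{Reg}_K\le C(\iota+K\varepsilon\iota^{1/(p+2)})$. The first term is absorbed because $K\varepsilon\ge\sqrt K$.

*Lower bound.* Fix any law of $\rho$-perturbations, with $\rho\le\rho_0\le1/2$. Let $\delta=c_1\varepsilon$ for a small constant $c_1$, and let $R=\min\{1,\delta/(4\rho)\}$. For a corner $a_0$ of $\mathcal A$, put
$$g_0(a)=\tfrac12-\tfrac12\big(D(a,a_0)-R\big)_+.$$
Since $\rho\le1/2$, every action satisfies $f(s,a)\le f(s,a_0)+\rho R$. Every action within $R$ of $a_0$ satisfies $f(s,a)\ge f(s,a_0)-\rho R$. As $2\rho R\le\delta/2$, condition (3) holds surely for any singletons $\Lambda_i$ in this ball.

For small enough $c_1$ and $\rho_0$, the ball contains a $4\delta$-separated set of size $m\ge c\max\{\delta,\rho\}^{-d}\ge4$. The state space contains one of size $n\ge c\delta^{-p}$. By (4),
$$\frac{\delta^2K}{nm}\le CK\delta^{p+2}\max\{\delta,\rho\}^d\le Cc_1^2\le\frac12.$$
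Hence $\delta^2\lceil K/n\rceil\le m$. Lemma 6 gives regret at least $K\delta/8=c_1\Psi(K,\rho)/8$. ∎

**Typical rewards.** The weights in Theorem 3 depend on $K$. A single noise law works for all $K$ at the cost of logarithmic factors, and it yields a statement that does not refer to a prior.

**Theorem 7.** *Use the noise (2) with $w_j=1/(j(j+1))$ and any fixed $\rho\in(0,1]$. For every MDP, almost surely, the zooming dimension is at most $p$ and Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Reg}_K\mid Z]=O\Big(K^{\frac{p+1}{p+2}}(\ln K)^{\frac{2d+3}{p+2}}\Big)\qquad(K\to\infty),$$
*with a constant that may depend on the perturbed instance.*

*Moreover, for any fixed transition kernels, the rewards with zooming dimension at most $p$ form a prevalent subset of $\mathrm{Lip}(\mathcal S\times\mathcal A)^H$. The same holds within the subspace of rewards that do not depend on $h$.*

*Proof.* For $j\ge1$ and $G\ge1$, take $i=j-\lceil\log_2(2BGj(j+1)/\rho)\rceil$. If $i\ge1$, then $w_i\ge w_j$ implies $\Delta_i\ge Gr_j$. By (5),
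$$\mathbb E\,m_j(G)\le C(Gj^2/\rho)^d2^{jp}.$$
Markov's inequality and the Borel–Cantelli lemma show that, almost surely, $m_j(G)=O(j^{2d+2}2^{jp})$ for every integer $G$. This bounds the zooming dimension. For the regret, apply Lemma 5 with $2^J$ of order $(K/(\ln K)^{2d+3})^{1/(p+2)}$.

Lemma 4 and (5) need no normalization of the rewards. The dimension bound therefore holds almost surely for $g+Z$, for every Lipschitz $g$. Each gap is a continuous function of the rewards, so the set in question is Borel. Finally, the series (2) converges in Lipschitz norm uniformly in $\xi$. Hence $Z$ is a continuous function on a countable product of finite sets, and its law has compact support. ∎

**Gaussian noise.** We next consider a familiar perturbation. A Matérn field of smoothness $\nu>0$ is a centered stationary Gaussian field with spectral density proportional to $(1+\|\omega\|_2^2)^{-\nu-d/2}$. Define
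$$z(\nu)=p+d(1-1/\nu)_+,\qquad\chi(\nu)=\frac{z(\nu)+1}{z(\nu)+2}.$$

**Theorem 8.** *Let $\mathcal S=[0,1]^p$ and $\mathcal A=[0,1]^d$, with $d\ge1$, carry the sup metric. Let $Z(a)$ be a Matérn field of smoothness $\nu$ and any fixed positive variance. For every $\eta>0$, some learner satisfies*
$$\sup_M\mathbb E\,\mathrm{Reg}_K=O(K^{\chi(\nu)+\eta}).$$
*If $\nu>1$, every learner satisfies*
$$\sup_M\mathbb E\,\mathrm{Reg}_K=\Omega(K^{\chi(\min\{\nu,2\})-\eta}).$$
*The constants may depend on $\eta$ and on the law of $Z$.*

The proof is in Appendix D. The optimal exponent is therefore exactly $\chi(\nu)$ for $1<\nu\le2$. It is at most $(p+1)/(p+2)$ if and only if $\nu\le1$.

### 3.3 Discussion

**Extending to discounted problems.** Lemma 4 uses only that the first reward has weight one and that all rewards have nonnegative weights with total at most $H$. It holds with the same proof for discount factor $\gamma$, with $H=\lceil1/(1-\gamma)\rceil$. We prove regret bounds only in the episodic case.

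**Extending to other metric spaces.** A bound on covering numbers cannot replace the doubling assumption. Fix $d>0$. Let $\mathcal A$ consist of a point $a_0$ and, for each $n\ge3$, a cluster of $\lceil2^{nd}\rceil$ points. Give $a_0$ size zero and the points of cluster $n$ size $5\cdot2^{-n}$. Let the distance between distinct points be the larger of their sizes.

This space has covering numbers $O(r^{-d})$. Apply the lower-bound construction of Theorem 3 to cluster $n$, with one state, $\delta=2^{-n}$, $R=5\delta$ and $K=\lfloor\delta^{-d-2}\rfloor$. For every $\rho\le1/20$, it gives $\mathcal R(K,\rho)\ge cK^{(d+1)/(d+2)}$ for infinitely many $K$.

**Remaining gaps.** We do not know whether the factor $(\ln K)^{1/(p+2)}$ in Theorem 3 is necessary, and we have not optimized the dependence on $H$. For Matérn noise outside $1<\nu\le2$, we do not determine the exact exponent.

## 4 Conclusion

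We have determined the optimal smoothed regret of Lipschitz bandits and episodic Lipschitz RL, up to a factor of at most $O(\sqrt{\ln K})$. An arbitrarily small random function of the action removes the action dimension from the exponent, while no small Lipschitz perturbation removes the state dimension. For fixed dynamics, the rewards whose zooming dimension exceeds the state dimension form a negligible set in the sense of prevalence.

## A Proof of Lemma 4

We begin with a deterministic fact. Let $e_v$ denote a coordinate vector and $\mathbf 1$ the all-one vector.

**Claim 9.** *If $F:\mathbb R^N\to\mathbb R$ is convex and coordinatewise nondecreasing, then the numbers $F(\xi)-F(\xi-e_v)$ are nonnegative and sum to at most $F(\xi+\mathbf 1)-F(\xi)$.*

*Proof.* Nonnegativity follows from monotonicity. If $y$ is a subgradient at $\xi$, then $F(\xi)-F(\xi-e_v)\le y_v$ and $\sum_vy_v\le F(\xi+\mathbf 1)-F(\xi)$. ∎

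*Proof of Lemma 4.* Fix $h,s$ and write $O=O_{h,s}$. Let $n_j$ be the expectation in the lemma, and put $u=2\Delta_j=\rho w_jr_j/B$.

Say that $v\in A_j$ *owns* $a$ if it attains the maximum defining $Y_j(a)$. Since $Y_j\ge0$, this implies $D(a,v)\le2r_j$. Let $E_v$ be the event that $v$ owns an action in $O(\Delta_j)$. Every action has an owner, so
$$n_j\le\sum_{v\in A_j}\mathbb P(E_v).$$
We split each event according to whether $\xi_{j,v}$ has reached its cap.

*Below the cap.* Condition on the noise at all other levels. Let $F(\xi)$ be $V_h^*(s)$ as a function of the level-$j$ variables, extended to all $\xi\in\mathbb R^{A_j}$ by (2).

For each action, $Z(a)$ is convex and nondecreasing in $\xi$. The trajectory law of a fixed Markov policy does not depend on $\xi$, so its value is also convex and nondecreasing. Taking the supremum over policies gives the same properties for $F$. Adding $\mathbf 1$ to $\xi$ adds $u$ to every reward, so $F(\xi+\mathbf 1)-F(\xi)\le Hu$.

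Call $v$ *pivotal at $\xi$* if $F(\xi)-F(\xi-e_v)\ge u/2$. By Claim 9, at most $2H$ indices are pivotal at any $\xi$.

Suppose that, at $\xi$, the point $v$ owns $a\in O(\Delta_j)$. Raising $\xi_v$ by one raises $Z(a)$ by $u$ and lowers no reward. Hence
$$F(\xi+e_v)\ge Q_h^*(s,a;\xi+e_v)\ge Q_h^*(s,a;\xi)+u\ge F(\xi)+u/2.$$
So $v$ is pivotal at $\xi+e_v$. If $\xi_v<B$, the configuration $\xi$ is at most twice as likely as $\xi+e_v$. Since the shift is injective,
$$\sum_v\mathbb P(E_v,\ \xi_{j,v}<B)\le2\sum_v\mathbb P(v\text{ is pivotal})\le4H.\tag{6}$$
Averaging removes the conditioning.

*At the cap.* Replace $\xi_{j,v}$ by an independent copy, and let $O'$ denote the resulting near-optimal sets. All rewards move in the same direction, by at most $Bu$. Thus every gap changes by at most $HBu=2HB\Delta_j$.

It follows that $E_v$ implies that $v$ is within $2r_j$ of $O'(3HB\Delta_j)$. This last event is independent of the original $\xi_{j,v}$, and $O'$ has the law of $O$. Therefore
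$$\sum_v\mathbb P(E_v,\ \xi_{j,v}=B)\le2^{-B}\,\mathbb E\,\#\{v\in A_j:\ D(v,O(3HB\Delta_j))\le2r_j\}.\tag{7}$$

Let $k=\lceil2\log_2(3HB)\rceil$, so that $2^k\le18H^2B^2$. If $j\le k$, then $|A_j|\le\kappa2^{kd}\le2^{B-1}$ by (1), and (7) is at most $1/2$.

If $j>k$, admissibility gives $\Delta_{j-k}\ge2^{k/2}\Delta_j\ge3HB\Delta_j$. Take a smallest cover of $O(\Delta_{j-k})$ as in the lemma. Every point counted in (7) is within $4r_{j-k}$ of one of its centers. By (1), each center accounts for at most $\kappa(4\cdot2^k)^d\le2^{B-1}$ points. Thus (7) is at most $n_{j-k}/2$.

Together with (6), this gives $n_j\le4H+1/2$ for $j\le k$, and $n_j\le4H+n_{j-k}/2$ for $j>k$. Induction yields $n_j\le8H$. ∎

## B Proof of Lemma 5

Fix $Z$. For $1\le i\le t$, let $\alpha_t^i=\alpha_i\prod_{l=i+1}^t(1-\alpha_l)$. These weights sum to one over $i$. Lemma 4.1 of [JABJ18] states that
$$
\frac1{\sqrt t}\le\sum_{i=1}^t\frac{\alpha_t^i}{\sqrt i}\le\frac2{\sqrt t},\qquad
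\sum_{i=1}^t(\alpha_t^i)^2\le\frac{2H}t,\qquad
\sum_{t=i}^\infty\alpha_t^i=1+\frac1H.\tag{8}
$$
Let $\hat V_h^k$ be the estimate at the start of episode $k$, and put $\phi_h^k=(\hat V_h^k-V_h^*)(s_h^k)$.

*Concentration.* Suppose a level-$j$ cell $X$ at step $h$ has been selected in episodes $k_1<\dots<k_t$, at state-action pairs $x_1,\dots,x_t$, with rewards $y_1,\dots,y_t$. Put
$$\zeta_i=y_i+V_{h+1}^*(s_{h+1}^{k_i})-Q_h^*(x_i).$$
For $t\ge1$ and every $x\in X$, the update rule gives
$$
q(X)-Q_h^*(x)=\sum_{i=1}^t\alpha_t^i\Big(\phi_{h+1}^{k_i}+\zeta_i+Q_h^*(x_i)-Q_h^*(x)+b_i+4Lr_j\Big).
$$

At each step, index the cells by the order of their first selection, and set $\zeta_i=0$ for visits that never occur. For each index, the $\zeta_i$ are martingale differences with sub-Gaussian variance proxy $1+H^2\le2H^2$. Azuma's inequality and (8) give
$$\mathbb P\Big(\Big|\sum_{i\le t}\alpha_t^i\zeta_i\Big|>b_t\Big)\le2e^{-\iota}.$$
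There are at most $HK^2$ choices of step, index and $t$. With probability at least $1-1/K$, none of these deviations occurs. The complementary event contributes at most $2H^2$ to the expected regret, so we work on the good event.

*Optimism.* Since $|Q_h^*(x_i)-Q_h^*(x)|\le4Lr_j$, we obtain
$$0\le q(X)-Q_h^*(x)-\sum_{i=1}^t\alpha_t^i\phi_{h+1}^{k_i}\le3b_t+8Lr_j.\tag{9}$$
An unvisited cell has $q(X)=2H\ge Q_h^*(x)$. Backward induction on $h$ now shows that $q(X)\ge Q_h^*(x)$ throughout every active cell, and that $\phi_h^k\ge0$.

*Summing the errors.* Let $X$ be selected at step $h$ of episode $k$, after $t$ earlier selections. Then
$$\phi_h^k+\mathrm{gap}_h(s_h^k,a_h^k)\le q(X)-Q_h^*(s_h^k,a_h^k)\le C\sqrt{\frac\iota{t+1}}+\sum_{i=1}^t\alpha_t^i\phi_{h+1}^{k_i}.$$
For $t\ge1$, this uses (9) and $t+1\le\iota4^j$. For $t=0$, it uses $q(X)=2H$.

Sum over $k$. Each observation is used by only one cell, so by (8) each $\phi_{h+1}^k$ receives total weight at most $1+1/H$. Multiply the step-$h$ inequality by $(1+1/H)^{h-1}\in[1,e]$ and sum over $h$. The $\phi$ terms telescope, leaving
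$$\mathrm{Reg}_K\le C\sum_X\sqrt{\iota t_X}.$$
The sum is over all cells ever created, at all steps, and $t_X$ is the final count of $X$.

A level-$j$ cell contributes at most $\iota2^j$ to this sum. Each nonroot cell is one of boundedly many children of a split cell. For a split cell of level $j$, we have $\iota2^j=t_Xr_j$. Consequently, for some constant $C_1\ge1$,
$$\mathrm{Reg}_K\le C_1\iota+C_1\sum_{X\text{ split}}t_Xr_{j(X)}.\tag{10}$$

Set $G=2C_1+4L$ and divide the split cells into three groups.

- Cells of level greater than $J$ contribute at most $HKr_J$ to the sum in (10).
- Cells of level $j\le J$ whose center has gap at most $Gr_j$ contribute at most $\iota\sum_{j\le J}2^jm_j(G)$.
- In each remaining cell, every gap is at least $(G-4L)r_j=2C_1r_j$, because the gap is $2L$-Lipschitz. These cells contribute at most $\mathrm{Reg}_K/(2C_1)$.

Substituting into (10) and moving $\mathrm{Reg}_K/2$ to the left proves the lemma. ∎

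## C Proof of Lemma 6

Let $s_1,\dots,s_n$ be the separated states, and present them cyclically as initial states. Let all transitions lead to one fixed state, and put $g_h=0$ for $h\ge2$. For $\sigma\in[m]^n$, define
$$g_1(s,a)=g_0(a)+\max_{l\le n}\Big(\delta-\tfrac12\max\{D(s,s_l),D(a,\Lambda_{\sigma_l})\}\Big)_+.$$
This function is $1$-Lipschitz with values in $[0,1]$. Draw $\sigma$ uniformly and independently of $Z$, and condition on any $Z$ satisfying (3). At state $s_l$, each first action at distance at least $2\delta$ from $\Lambda_{\sigma_l}$ has gap at least $\delta/2$.

Fix $l$ and the other coordinates of $\sigma$. Let $K_l\le\lceil K/n\rceil$ be the number of episodes starting at $s_l$. Let $T_i$ count those whose first action is at distance less than $2\delta$ from $\Lambda_i$. These neighborhoods are disjoint, so $\sum_iT_i\le K_l$.

Write $\mathbb P_i$ for the law of the interaction when $\sigma_l=i$, and $\mathbb P_0$ for its law when the $l$-th term of the maximum is replaced by zero. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\delta^2\mathbb E_0T_i/2$. By the inequalities of Pinsker and Jensen,
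$$\frac1m\sum_{i=1}^m\mathbb E_iT_i\le\frac{K_l}m+\frac{K_l\delta}2\sqrt{\frac{K_l}m}\le\frac{3K_l}4.$$
Episodes starting at $s_l$ therefore contribute at least $K_l\delta/8$ on average. Sum over $l$ and average over $Z$. The expected regret, averaged over $\sigma$, is at least $\pi K\delta/8$. Some fixed $\sigma$ attains this bound. ∎

## D Proof of Theorem 8

Constants in this section may depend on the law of $Z$ and on the auxiliary exponents. We use the following standard facts.

- The reproducing kernel Hilbert space $\mathcal H$ of the field on $\mathbb R^d$ is the Sobolev space of order $\nu+d/2$. Its paths belong to $C^\beta([0,1]^d)$ for every $\beta<\nu$ [VZ11].
- These Hölder norms have Gaussian tails, by Fernique's theorem. Also, $\mathbb P(\|Z\|_\infty<t)>0$ for all $t>0$ [Bog98].
- For $\psi\in\mathcal H$, the Cameron–Martin theorem [Bog98] gives a Gaussian variable $W_\psi$ such that, for every measurable set $E$ of paths,
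$$\mathbb P(Z\pm\psi\in E)=\mathbb E\big[\mathbf 1_{\{Z\in E\}}\exp(\pm W_\psi-\|\psi\|_{\mathcal H}^2/2)\big].$$

The last fact and Cauchy–Schwarz imply
$$\mathbb P(Z\in E)^2\le e^{\|\psi\|_{\mathcal H}^2}\,\mathbb P(Z-\psi\in E)\,\mathbb P(Z+\psi\in E).\tag{11}$$

**Isolation.** Fix $h,s$. For a closed dyadic cube $U\subseteq\mathcal A$ of side $r_j$, let $E_U$ be the set of paths for which $U$ meets $O_{h,s}(r_j^\nu)$. We show that $n_j=\sum_U\mathbb P(Z\in E_U)$ is bounded uniformly in $j,h,s$ and the MDP.

By rescaling a fixed smooth function, choose $0\le\psi_U\le2r_j^\nu$ that equals $2r_j^\nu$ on $U$ and is supported in the open concentric cube of side $3r_j$. Sobolev scaling gives $\|\psi_U\|_{\mathcal H}\le C$. Also, $\sum_U\psi_U\le2\cdot3^dr_j^\nu$.

Write $F(Z)=V_h^*(s)$. If $Z-\psi_U\in E_U$, then adding $\psi_U$ back raises the value of an $r_j^\nu$-optimal action by at least $2r_j^\nu$. Hence $F(Z)-F(Z-\psi_U)\ge r_j^\nu$. Apply Claim 9 at the origin to the convex nondecreasing function $t\mapsto F(Z+\sum_Ut_U\psi_U)$. It gives
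$$\sum_U\mathbb P(Z-\psi_U\in E_U)\le2\cdot3^dH.$$

If $Z+\psi_U\in E_U$, then $U$ meets $O_{h,s}(3Hr_j^\nu)$ under $Z$. Choose an integer $k$ with $2^{k\nu}\ge3H$. For $j\ge k$, passing to the ancestor at level $j-k$ gives
$$\sum_U\mathbb P(Z+\psi_U\in E_U)\le2^{kd}n_{j-k}.$$
Take square roots in (11), sum over $U$, and apply Cauchy–Schwarz. We obtain $n_j\le C\sqrt{n_{j-k}}$ for $j\ge k$. Since $n_j\le2^{kd}$ for $j<k$, the sequence is bounded.

**Upper bound.** Choose $\tau\in(0,1]$ with $\tau<\nu$, and give $\mathcal A$ the metric $\|a-a'\|_\infty^\tau$. This only increases distances, so the MDP still satisfies our assumptions. The nets and counts below refer to this metric.

Given $G\ge1$ and $j\ge0$, let $i\ge0$ be the largest integer with $r_i^\nu\ge Gr_j$, or let $i=0$ if there is none. Then $r_i\le2(Gr_j)^{1/\nu}$ and $r_i^\tau\ge r_j$. The set $O_{h,s}(Gr_j)$ meets at most $C$ cubes of side $r_i$ in expectation. Each contains at most $C(r_i^\tau/r_j)^{d/\tau}$ points of $A_j$. Therefore
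$$\mathbb E\,m_j(G)\le CG^{d/\nu}2^{jz_\tau},\qquad z_\tau=p+d(1/\tau-1/\nu).$$

Choose $\lambda=C\sqrt{\ln K}\ge1$ so that the sup norm and Lipschitz constant of $Z$ are at most $\lambda$ with probability at least $1-K^{-2}$. Run Algorithm 1 on the rescaled observations $(y+\lambda)/(2\lambda)$. On this event, the rescaled problem satisfies the assumptions of Lemma 5, and its gaps are the original gaps divided by $2\lambda$.

The complementary event contributes $O(1)$, by Cauchy–Schwarz and the bound $\mathrm{Reg}_K\le KH^2(1+2\|Z\|_\infty)$. Hence
$$\mathbb E\,\mathrm{Reg}_K\le C\lambda\big(\iota+K2^{-J}+\iota\lambda^{d/\nu}2^{J(z_\tau+1)}\big).$$
Taking $2^J$ of order $K^{1/(z_\tau+2)}$ gives $\tilde O(K^{(z_\tau+1)/(z_\tau+2)})$. Choose $\tau=1$ if $\nu>1$, and $\tau$ sufficiently close to $\nu$ otherwise.

**Lower bound.** Return to the sup metric. Let $\nu>1$ and fix $1<\beta<\min\{\nu,2\}$. Let $a_0$ be the center of the cube, and put
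$$g_0(a)=\frac12-\frac{\|a-a_0\|_2^2}{2d}.$$
This function is $\frac12$-Lipschitz with values in $[0,1/2]$. For a large enough constant $C$, the event
$$\{\|Z\|_\infty<1/(64d),\ \|Z\|_{C^\beta}\le C\}$$
has probability $\pi>0$. On this event, any maximizer $a^*$ of $f=g_0+Z$ is within $1/4$ of $a_0$. The gradient of $f$ vanishes there, so
$$f(a)\ge f(a^*)-C_2\|a-a^*\|_\infty^\beta$$
for a constant $C_2$.

For small $\delta$, put $R=(\delta/(2C_2))^{1/\beta}\le1/4$ and define
$$\Lambda_v=(v+R\mathbb Z^d)\cap\mathcal A,\qquad v\in5\delta\,\{0,\dots,\lfloor R/(5\delta)\rfloor-1\}^d.$$
These sets do not depend on $Z$ and are at pairwise distance at least $5\delta$. Each contains a point within $R$ of $a^*$, so (3) holds on the event above.

There are $m\ge c\delta^{-d(1-1/\beta)}$ such sets, and we may take $n\ge c\delta^{-p}$. Put $z'=p+d(1-1/\beta)$ and $\delta=c'K^{-1/(z'+2)}$. For small $c'$ and large $K$, Lemma 6 applies and gives regret $\Omega(K^{(z'+1)/(z'+2)})$. Choosing $\beta$ sufficiently close to $\min\{\nu,2\}$ completes the proof. ∎
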